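\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\B}[1]{\bm{\mathbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{t_{\mathrm{s}}}
\newcommand{\td}{t_{\mathrm{d}}}
\newcommand{\tu}{\tau_{\mathrm{u}}}

\title{Late Sensor or Head Start? A Short Proof of Delay--State
Unidentifiability in Aided Inertial Navigation with Constant Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aided inertial navigation system may have to infer both its initial state
and the constant delay of its aiding sensor.
Kelly, Kyaw, and Giamou proved that the two are not jointly locally
identifiable when the body-frame angular rate and specific force are constant.
Their proof is a calculation in the special Galilean group.
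We prove the same theorem, including its explicit symmetry, from one elementary
fact: a time shift of a solution of an autonomous differential equation is
again a solution.
The invariance of the measurements takes one line, and matrices are needed only
to recover the original notation.
We also reprove their converse for full-state measurements and fixed biases.
Finally, for continuous inputs and a full state measured throughout an
interval, we give an exact criterion when the constant biases are unknown too:
local identifiability fails precisely when the inertial readings are affine in
time on an interval that properly contains the delayed observation interval.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An inertial measurement unit (IMU) reports the angular rate and specific force
of a vehicle.
Integrating these signals from an initial state gives a trajectory, which an
aiding sensor then corrects.
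If the aiding data arrive with an unknown latency, the estimator must decide
both where the trajectory began and which of its points was observed.

Kelly, Kyaw, and Giamou~\cite{KKG} showed that some motions make this decision
impossible.
Their main theorem~\cite[Thm.~2]{KKG} states that, for constant bias-corrected
IMU inputs, an explicit one-parameter family of delay--initial-condition pairs
yields a single measurement history.
The proof writes a measurement as a product of four Galilean matrices and
substitutes the transformed parameters.
It then collapses the product, using the subgroup law for the state transition
matrix and the identity
\begin{equation}
\label{eq:old}
\B{T}(\alpha)\B{G}(\beta)\B{T}(-\alpha)\B{G}(\alpha)=\B{G}(\alpha+\beta)
\end{equation}
between time translations $\B{T}$ and gravity factors $\B{G}$.
A further step checks that the new initial condition is admissible.

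Our contribution is a proof that needs none of these steps.
With constant inputs, the equations for orientation, velocity, and position are
autonomous.
A vehicle that starts $\alpha$ seconds further along its trajectory therefore
stays $\alpha$ seconds ahead, and an extra delay of $\alpha$ seconds cancels
the lead.
The argument uses neither a group structure nor the form of gravity, so it also
covers a rotating Earth with position-dependent gravity.
The converse~\cite[Thm.~3]{KKG}, which assumes full-state measurements and
fixed biases, comes from a second elementary fact: a trajectory determines its
own inputs.

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:symmetry} gives the time-shift argument, and
Section~\ref{sec:nav} sets out the navigation model.
Section~\ref{sec:uninformative} proves the main theorem and then turns to its
converse and to unknown biases.
Section~\ref{sec:conclusion} concludes.

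\section{Background and Related Work}
\label{sec:related}

The use of continuous symmetries to expose unobservable quantities in robotics
was developed by Martinelli~\cite{Martinelli}.
Motions that defeat temporal calibration were studied by Li and
Mourikis~\cite{LM} for camera--IMU systems, and by Yang et al.~\cite{Yang}
through linearization.

The closest work is~\cite{KKG} and its companion report~\cite{Report}.
Theorems~\ref{thm:main} and~\ref{thm:converse} below are due to~\cite{KKG}.
So is the picture of the initial condition sliding along the trajectory, which
those authors use to describe and interpret their matrix calculation.
Our point is that autonomy turns this picture into a complete proof.
The time invariance of autonomous equations is textbook
material~\cite{Arnold}, and the resulting ambiguity for the scalar integrator
$\dot{x}=u$ is noted in~\cite[footnote~5]{KGG}.

To pass to Galilean notation we use a known two-sided matrix form of the
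kinematics~\cite{Goppert,Window}, which we verify in place.
Kelly~\cite{Window} uses that form to separate the clock from the navigation
state and to derive the symmetry of a single measurement; with equal biases,
this is our formula~\eqref{eq:match-state}.
Our converse eliminates the state and compares shifted inputs, in the spirit
of~\cite{LM} and of the input--output approach of Anguelova and
Wennberg~\cite{AW}.
The remark that only inputs near the delayed measurement times matter appears
in~\cite[Sec.~4.4]{Report}.

No result from these papers is assumed.
We rely only on the standard existence, uniqueness, and parameter-dependence
theorems for ordinary differential equations~\cite{Arnold}.

\section{Identifiability and Symmetry}
\label{sec:symmetry}

Let $x$ evolve on a smooth manifold according to
\begin{equation}
\label{eq:system}
\begin{gathered}
\dot{x}(t)=f\bigl(x(t),\B{u}(t),\B{\theta}\bigr),\qquad x(0)=x_0,\\
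y(t)=h\bigl(x(t-\tau),\,t\bigr).
\end{gathered}
\end{equation}
Here $f$ is smooth, $\B{u}$ is a known continuous input, $\B{\theta}$ is a
constant parameter, and $h$ is any function of the delayed state and the
arrival time.
A tuple $(x_0,\tau,\B{\theta})$ is \emph{admissible} if $0<\tau<\tu$, for a
known bound $\tu$, and its solution exists for all $t\ge0$.
Outputs are recorded on a set $\mathcal{T}\subseteq[\ts,\ts+L]$, where
$\ts\ge\tu$ and $L>0$.

\subsection{Distinguishability and Identifiability}

We use the notions of~\cite{KKG}.

\begin{definition}[Local identifiability]
Two admissible tuples are \emph{indistinguishable} if, under the given input,
their outputs agree on $\mathcal{T}$.
A tuple is \emph{locally identifiable} if it has a neighbourhood containing no
other tuple indistinguishable from it.
\end{definition}

\begin{definition}[Continuous symmetry]
A \emph{continuous symmetry} is a family of maps $\mathcal{S}_\alpha$, defined
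and smooth in $\alpha$ near zero, such that $\mathcal{S}_0$ is the identity
and each tuple is indistinguishable from its images.
\end{definition}

\subsection{The Time-Shift Symmetry}

\begin{theorem}[Constant inputs hide the delay]
\label{thm:shift}
Let the input in~\eqref{eq:system} be constant and let $(x_0,\tau,\B{\theta})$
be admissible.
Continue its solution backward, with the same input, to its maximal open
interval $J\supset[0,\infty)$.
Then
\begin{equation}
\label{eq:shift}
\mathcal{S}_\alpha(x_0,\tau,\B{\theta})
=\bigl(x(\alpha),\,\tau+\alpha,\,\B{\theta}\bigr),
\end{equation}
for all $\alpha\in J$ with $0<\tau+\alpha<\tu$, is a continuous symmetry.
The tuple is not locally identifiable on any $\mathcal{T}$, even if
$\B{\theta}$ is known.
\end{theorem}

\begin{proof}
The differential equation is autonomous, so $\bar{x}(t)=x(t+\alpha)$, $t\ge0$,
is its unique solution starting from $x(\alpha)$.
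With delay $\tau+\alpha$, this solution has output
\begin{equation*}
h\bigl(\bar{x}(t-\tau-\alpha),\,t\bigr)=h\bigl(x(t-\tau),\,t\bigr)=y(t).
\end{equation*}
The tuple~\eqref{eq:shift} is smooth in $\alpha$, equals the original at
$\alpha=0$, and has a different delay otherwise.
Every neighbourhood of the original thus contains another tuple
indistinguishable from it.
\end{proof}

\section{Aided Navigation}
\label{sec:nav}

This section states the model of~\cite{KKG} and its matrix notation.

\subsection{Navigation State and Kinematics}

The state $x=(\B{C},\B{v},\B{r})\in\mathrm{SO}(3)\times\R^3\times\R^3$
consists of orientation, velocity, and position.
The input $\B{u}(t)\in\R^6$ stacks the gyroscope and accelerometer readings,
and the parameter is their constant bias $\B{\theta}=\B{b}\in\R^6$.
The bias-corrected angular rate and specific force are
$(\B{\omega},\B{s})=\B{u}-\B{b}$, and
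\begin{equation}
\label{eq:kin}
\dot{\B{C}}=\B{C}\B{\omega}^{\wedge},\qquad
\dot{\B{v}}=\B{C}\B{s}+\B{g},\qquad
\dot{\B{r}}=\B{v},
\end{equation}
where $\B{g}$ is the known constant gravity vector and $\B{\omega}^{\wedge}$
is the cross-product matrix of $\B{\omega}$.
These equations are affine in the entries of $x$, so their solutions exist
wherever the input is defined.

\subsection{Delayed Aiding Measurements}

An element of the special Galilean group $\mathrm{SGal}(3)$ is a state
together with a time stamp $\eta$,
\begin{equation*}
[x;\eta]=
\begin{bmatrix}\B{C}&\B{v}&\B{r}\\ \B{0}&1&\eta\\ \B{0}&0&1\end{bmatrix}.
\end{equation*}
In~\cite{KKG}, the trajectory is $\B{X}(t)=[x(t);t]$, and an initial condition
must be \emph{isochronous}, that is, of the form $\B{X}_0=[x_0;0]$.
Left multiplication by $\B{T}(\beta)=[(\B{I},\B{0},\B{0});\beta]$ adds $\beta$
to the stamp and changes nothing else.
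The full-state measurement is therefore
\begin{equation}
\label{eq:meas}
\B{Y}(t)\triangleq\B{T}(\tau)\B{X}(t-\tau)=[x(t-\tau);\,t],
\end{equation}
which has the form required in~\eqref{eq:system}.
So does any function of $\B{Y}(t)$, such as a pose or a position.

\subsection{Matrix Form of the Trajectory}

The statement of the main theorem involves two more matrices.
One is the gravity factor
$\B{G}(t)=[(\B{I},t\B{g},-\tfrac12t^2\B{g});0]$.
The other is the state transition matrix, defined by
$\dot{\B{\Phi}}=\B{\Phi}\B{\Xi}$ and $\B{\Phi}(0)=\B{I}$.
Here we set
\begin{equation*}
\B{\Xi}=
\begin{bmatrix}\B{\omega}^{\wedge}&\B{s}&\B{0}\\ \B{0}&0&1\\ \B{0}&0&0\end{bmatrix},
\qquad
\B{\Gamma}=
\begin{bmatrix}\B{0}&\B{g}&\B{0}\\ \B{0}&0&-1\\ \B{0}&0&0\end{bmatrix}.
\end{equation*}
For $\B{N}=[x(t);0]$, the matrix $\B{\Gamma}\B{N}+\B{N}\B{\Xi}$ has top block
row $(\B{C}\B{\omega}^{\wedge},\ \B{C}\B{s}+\B{g},\ \B{v})$ and is zero
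elsewhere.
Thus~\eqref{eq:kin} reads $\dot{\B{N}}=\B{\Gamma}\B{N}+\B{N}\B{\Xi}$, and the
product rule shows that its solution is
\begin{equation}
\label{eq:dictionary}
[x(t);0]=e^{t\B{\Gamma}}\B{X}_0\B{\Phi}(t)
=\B{T}(-t)\B{G}(t)\B{X}_0\B{\Phi}(t).
\end{equation}
The last equality holds because $\B{\Gamma}^3=\B{0}$, which gives
$e^{t\B{\Gamma}}=[(\B{I},t\B{g},-\tfrac12t^2\B{g});-t]$.

\section{Uninformative Trajectories}
\label{sec:uninformative}

Following~\cite{KKG}, we call a trajectory \emph{uninformative} when its
measurements do not determine the delay and the initial condition.

\subsection{Uninformativeness}

\begin{theorem}[Main theorem of~\cite{KKG}]
\label{thm:main}
Let $\B{\omega}(t)=\B{\omega}_0$ and $\B{s}(t)=\B{s}_0$ be constant, and let
$\B{\Xi}_{\mathrm{c}}$ be the corresponding value of $\B{\Xi}$.
Then $\B{\Phi}(t)=\exp(t\B{\Xi}_{\mathrm{c}})$, which defines $\B{\Phi}$ for
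all real $t$.
The maps
\begin{equation}
\label{eq:main}
\mathcal{S}_\alpha:(\B{X}_0,\tau)\mapsto
\bigl(\B{T}(-\alpha)\B{G}(\alpha)\B{X}_0\B{\Phi}(\alpha),\ \tau+\alpha\bigr),
\end{equation}
for $0<\tau+\alpha<\tu$ and with the biases unchanged, preserve admissibility
and form a continuous symmetry of~\eqref{eq:meas}.
The delay and initial condition are not jointly locally identifiable from
$\B{Y}$, or from any function of $\B{Y}$, on any set of observation times.
\end{theorem}

\begin{proof}
The exponential solves the equation defining $\B{\Phi}$.
By~\eqref{eq:dictionary} at $t=\alpha$, the matrix in~\eqref{eq:main} is the
isochronous element $[x(\alpha);0]$.
Hence~\eqref{eq:main} is the map~\eqref{eq:shift}, and Theorem~\ref{thm:shift}
applies with $J=\R$.
\end{proof}

This completes the proof of the main theorem.
Equation~\eqref{eq:dictionary} served only to name the point $x(\alpha)$.
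The unidentifiability itself follows from Theorem~\ref{thm:shift} without
solving the kinematics.

\subsection{Symmetry Orbits}

By~\eqref{eq:shift}, $\mathcal{S}_\alpha$ is the flow of the vector field
$(f,1)$ on pairs $(x_0,\tau)$.
The law
$\mathcal{S}_\alpha\circ\mathcal{S}_\beta=\mathcal{S}_{\alpha+\beta}$
therefore holds wherever both sides are defined.
The orbit tangent can be read from~\eqref{eq:kin}: its orientation, velocity,
position, and delay components are
\begin{equation*}
\bigl(\B{C}_0\B{\omega}_0^{\wedge},\ \B{C}_0\B{s}_0+\B{g},\ \B{v}_0,\ 1\bigr).
\end{equation*}
Each measurement is constant along the orbit, so the chain rule puts this
vector in the kernel of every measurement Jacobian.
This recovers the common null direction found in~\cite{KKG} without computing a
Jacobian.

\subsection{Necessity}

In this subsection and the next, the full state~\eqref{eq:meas} is measured on
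all of $[\ts,\ts+L]$.
Fix an admissible tuple $(x_0,\tau,\B{b})$, and write
$I=[\ts-\tau,\ \ts+L-\tau]$ for its delayed observation interval.
Bars mark the quantities belonging to a second tuple.

\begin{lemma}[Matching conditions]
\label{lem:match}
Fix any $\td\in I$.
An admissible tuple $(\bar{x}_0,\tau+\alpha,\bar{\B{b}})$ is indistinguishable
from $(x_0,\tau,\B{b})$ if and only if
\begin{gather}
\B{u}(t-\alpha)-\bar{\B{b}}=\B{u}(t)-\B{b}\quad\text{for all }t\in I,
\label{eq:match-input}\\
\bar{\B{X}}_0=\B{T}(-\alpha)\B{G}(\alpha)\B{X}_0\B{\Phi}(\td)
\bar{\B{\Phi}}(\td-\alpha)^{-1}.
\label{eq:match-state}
\end{gather}
\end{lemma}

\begin{proof}
Indistinguishability means that the curves $\bar{x}(t-\alpha)$ and $x(t)$
agree on $I$.
They solve~\eqref{eq:kin} with the two sides of~\eqref{eq:match-input} as
their corrected inputs.
A solution determines its input, through
$\B{\omega}^{\wedge}=\B{C}^{\mathsf{T}}\dot{\B{C}}$ and
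$\B{s}=\B{C}^{\mathsf{T}}(\dot{\B{v}}-\B{g})$.
Conversely, an input and one point determine the solution.
So the curves agree if and only if~\eqref{eq:match-input} holds and
$\bar{x}(\td-\alpha)=x(\td)$.
By~\eqref{eq:dictionary}, the last condition is
\begin{equation*}
e^{(\td-\alpha)\B{\Gamma}}\bar{\B{X}}_0\bar{\B{\Phi}}(\td-\alpha)
=e^{\td\B{\Gamma}}\B{X}_0\B{\Phi}(\td),
\end{equation*}
which rearranges to~\eqref{eq:match-state}.
\end{proof}

\begin{theorem}[Converse, from~\cite{KKG}]
\label{thm:converse}
Hold the biases fixed, and let $\epsilon>0$.
Suppose that, for each $|\alpha|<\epsilon$, some admissible pair
$(\bar{\B{X}}_0,\tau+\alpha)$ has the same full-state history on $[\ts,\ts+L]$
as $(\B{X}_0,\tau)$.
Then $\B{\omega}$ and $\B{s}$ are constant on $I$,
and~\eqref{eq:match-state} holds with $\bar{\B{\Phi}}=\B{\Phi}$ for every
$\td\in I$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:match} with $\bar{\B{b}}=\B{b}$ gives the formula, and gives
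$\B{u}(t-\alpha)=\B{u}(t)$ for $t\in I$ and $|\alpha|<\epsilon$.
Thus $\B{u}$ is locally constant on the interval $I$, hence constant there.
\end{proof}

The statement in~\cite{KKG} also assumes that $\bar{\B{X}}_0$ depends
continuously on $\alpha$; this is not needed.

\subsection{Gyroscope and Accelerometer Biases}

Shifting a ramp in time changes it by a constant, which an unknown bias can
absorb.
The next result shows that, for full-state histories, this is the only
additional way to lose local identifiability.

\begin{theorem}[Exact criterion]
\label{thm:bias}
Let $\B{u}$ be continuous, and let the full state be measured on
$[\ts,\ts+L]$.
The tuple $(x_0,\tau,\B{b})$ fails to be locally identifiable if and only if
\begin{equation*}
\B{u}(t)=\B{c}+t\,\B{m}
\end{equation*}
on an interval properly containing $I$, for some $\B{c},\B{m}\in\R^6$.
If the biases are known, the same criterion holds for $(x_0,\tau)$ with
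$\B{m}=\B{0}$.
\end{theorem}

\begin{proof}
Suppose such an interval exists.
It contains $I-\alpha$ for all small $\alpha$ of at least one sign.
For these $\alpha$, the bias $\bar{\B{b}}=\B{b}-\alpha\B{m}$
satisfies~\eqref{eq:match-input}.
Fix $\td\in I$, and let $\bar{x}$ be the solution with this bias and with
$\bar{x}(\td-\alpha)=x(\td)$, so that~\eqref{eq:match-state} holds as well.
The new tuple is indistinguishable from the original and has a different
delay.
It tends to the original as $\alpha\to0$, by~\eqref{eq:match-state} and the
continuity of $\B{\Phi}$ in time and bias.
If $\B{m}=\B{0}$, the bias is unchanged.

Conversely, suppose that indistinguishable tuples, each different from the
original, converge to it.
Write $\tau+\alpha_n$ and $\B{b}_n$ for their delays and biases.
No $\alpha_n$ is zero, since otherwise~\eqref{eq:match-input}
and~\eqref{eq:match-state} would make the tuples equal.
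By~\eqref{eq:match-input}, the moving average
\begin{equation*}
t\mapsto\frac{1}{\alpha_n}\int_{t-\alpha_n}^{t}\B{u}(\sigma)\,d\sigma
\end{equation*}
has constant derivative $\B{m}_n=(\B{b}-\B{b}_n)/\alpha_n$ on $I$.
These averages converge pointwise to $\B{u}$, and a pointwise limit of affine
functions is affine.
Hence $\B{u}(t)=\B{c}+t\B{m}$ on $I$.

Now fix $n$ with $|\alpha_n|<L$.
Evaluating~\eqref{eq:match-input} where both $t$ and $t-\alpha_n$ lie in $I$
gives $\B{m}_n=\B{m}$.
Then~\eqref{eq:match-input} gives
$\B{u}(t-\alpha_n)=\B{c}+(t-\alpha_n)\B{m}$ for all $t\in I$.
The affine formula therefore holds on the larger interval
$I\cup(I-\alpha_n)$.
If the biases are known, then $\B{b}_n=\B{b}$ and so $\B{m}=\B{0}$.
\end{proof}

There is no conflict with Theorem~\ref{thm:converse}, in which the biases are
fixed.
Once they are estimated, however, the uninformative family is strictly larger
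than the constant-input family.

\subsection{Practical Examples}

The following cases illustrate the reach of the argument.
\begin{itemize}
\item \emph{Steady manoeuvres.}
Uniform acceleration without rotation, steady coordinated turns, and free fall
with constant body-frame spin all have constant inputs.
They fall under Theorem~\ref{thm:main}, as observed in~\cite{KKG}.

\item \emph{A rotating Earth.}
In a frame rotating at the constant rate $\B{\Omega}$, the kinematics become
\begin{gather*}
\dot{\B{C}}=\B{C}\B{\omega}^{\wedge}-\B{\Omega}^{\wedge}\B{C},\qquad
\dot{\B{r}}=\B{v},\\
\dot{\B{v}}=\B{C}\B{s}+\B{g}(\B{r})-2\B{\Omega}^{\wedge}\B{v},
\end{gather*}
where the smooth field $\B{g}(\B{r})$ includes the centrifugal term.
The factorization~\eqref{eq:dictionary} no longer holds in general, so a proof
through~\eqref{eq:old} does not carry over.
Theorem~\ref{thm:shift} still applies to every admissible constant-input
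trajectory.

\item \emph{Constant jerk.}
In the model~\eqref{eq:kin}, take $\B{\omega}=\B{0}$ and $\B{s}(t)=t\,\B{j}$
with $\B{j}\ne\B{0}$.
With known biases, the full-state history locally determines the delay and
initial condition, by Theorem~\ref{thm:bias}.
With unknown biases it does not: an extra delay $\alpha$ is cancelled by
starting from $x(\alpha)$ and subtracting $\alpha\B{j}$ from the accelerometer
bias.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

Under constant inertial inputs, the ambiguity between the delay and the initial
condition is the time invariance of an autonomous differential equation.
This observation proves the main theorem of~\cite{KKG}, and yields its group
law and Jacobian null direction as by-products.
For full-state histories, recovering the inputs from the trajectory gives the
converse and an exact criterion with unknown biases.

The necessity results use the full state over a whole interval.
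Partial or sampled measurements can admit further ambiguities, which we have
not classified.

\end{document}
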